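# Minimum Tolls for Markov Decision Process Congestion Games: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) congestion game with unknown costs, Li et al. enforce population constraints by dual ascent on tolls, and call the dual optimum the minimum toll value. We ask how close any method can come to the smallest constraint-enforcing toll. We assume a strongly convex potential, a known toll budget, and a toll-to-load map with condition number at most $\kappa>1$ on a sufficiently large box. The Euclidean norm of the dual toll is then at most $K=(\kappa+1)/(2\sqrt\kappa)$ times the minimum, and this factor is a sharp threshold. Given sufficiently accurate equilibria, every factor above $K$ is reached in a number of rounds logarithmic in the number $C$ of constraints. Every fixed factor below $K$ takes $e^{\Omega(C)}$ rounds for any randomized policy that posts one toll per constraint, and is NP-hard to reach even when the costs are known. Both lower bounds hold for three-step games with separable affine costs and state capacity constraints. We also bound, from both sides, the trade-off between rounds and toll size in $\ell_p$ norms.

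## 1 Introduction

Tolls let a network operator keep self-interested users within capacity limits. In a ride-share network, for example, a charge on crowded zones moves idle drivers elsewhere. Since the drivers pay the charge, the operator wants it to be as small as possible.

Li, Yu, Miguel, Calderone, Ratliff and Açıkmeşe [14] study this task for MDP congestion games with unknown costs. Their operator posts a toll, observes an approximate equilibrium, and takes a projected gradient step on the Lagrangian dual. They identify the maximizer of the dual with the smallest toll that enforces the constraints.

With several constraints, these two tolls can differ. The dual toll charges only for binding constraints, but it may be cheaper to relieve a full zone by charging for a zone with spare capacity. The method of [14] might therefore be improved in its limit as well as in its speed. We determine how far this is possible.

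**Contributions.** We work under a bound $\kappa$ on the condition number of the toll-to-load map (Assumption 2). This assumption is not made in [14], and without it the dual toll has no finite approximation factor. Let $K=(\kappa+1)/(2\sqrt\kappa)$.

1. The dual toll is within the factor $K$ of the smallest enforcing toll in Euclidean norm (Theorem 1).
2. Any fixed smaller factor takes exponentially many rounds in the number of constraints, for every policy that uses the tolls of [14] (Theorem 2). This holds even if the policy sees exact equilibria and knows everything except the intercepts of separable affine costs.
3. Any fixed smaller factor is NP-hard to achieve when the intercepts are known too (Theorem 3).
4. Restarting dual ascent from a net of base tolls nearly matches our lower bounds, in the Euclidean norm and in other $\ell_p$ norms (Theorem 4). Toll revenue, in contrast, cannot be approximated within any factor in a number of rounds that depends only on $\kappa$, the factor, and the number $C\ge3$ of constraints (Corollary 1).

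Section 2 discusses earlier work. Sections 3 and 4 set up the game and the toll problem. Section 5 states the results, and Section 6 builds the hard games. The remaining proofs are in the appendix.

## 2 Literature Overview

MDP congestion games were introduced in [8], and multiplier tolls for them in [13]. In deterministic networks, Larsson and Patriksson [12] and Hearn and Ramana [9] optimize secondary objectives over the tolls that support one fixed flow, which form a polyhedron. We accept any equilibrium that meets the constraints, which gives a nonconvex bilevel problem of the kind studied in [15]. Complementarity solutions are known to be least elements under a substitutes condition [19], but MDP congestion games need not satisfy it. Hardness of approximation is known for a different objective, the number of tolled links [3].

The closest work on unknown costs is by Bhaskar, Ligett, Schulman and Swamy [5]. They induce a given flow with polynomially many equilibrium queries, and prove a deterministic lower bound that is linear in the number of links. See also [17]. Barman, Bhaskar and Swamy [2] show that socially optimal tolls cannot be identified from flows, because different games can have the same response to every toll. In our problem the responses do determine the answer, and the obstacle is the number of rounds. We know of no earlier exponential query bound or sharp approximation threshold for it.

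Several of our tools are classical. The constant $K$ is the one in the Kantorovich inequality [11]. Hiding a cap of a convex body from an oracle is a standard lower-bound technique [7], and our way of hiding it resembles the combination-lock examples of reinforcement learning. The nets are those behind the entropy numbers of $\ell_p$ balls [18]. The use of two-prover games to make quadratic and norm maximization hard goes back to [4, 6].

## 3 MDP Congestion Game

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are componentwise.

A continuum of players moves through a finite MDP at times $t=0,\dots,T$. Action sets may depend on the state, as in [14, Sec. 6]. Let $y_{tsa}$ be the mass that takes action $a$ in state $s$ at time $t$. For transition probabilities $P$ and initial masses $p_0$, the feasible distributions are

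$$
\mathcal Y=\Big\{y\ge0 \;\Big|\; \sum_a y_{0sa}=p_{0s},\ \ \sum_a y_{t+1,sa}=\sum_{s',a}P_{tss'a}\,y_{ts'a}\Big\}.
$$

Each player minimizes the expected sum of the costs $\ell_{tsa}(y)$.

**Assumption 1.** $\ell=\nabla F$ for an $\alpha$-strongly convex potential $F$, where $\alpha>0$.

The MDP Wardrop equilibrium is then the unique minimizer of $F$ over $\mathcal Y$ [8].

## 4 Tolling for Constraint Satisfaction

The operator wants to impose $C$ constraints $Ay\le b$. As in [14], a toll $\tau\in\mathbb R_+^C$ changes the costs to $\ell+A^\top\tau$. Define

$$
d(\tau)=\min_{y\in\mathcal Y}\ F(y)+\tau^\top(Ay-b). \tag{1}
$$

The minimizer $y_\tau$ is the tolled equilibrium, and its *slack* is $z(\tau)=b-Ay_\tau=-\nabla d(\tau)$. An *$\epsilon$-equilibrium* is a point $y\in\mathcal Y$ whose objective in (1) is at most $d(\tau)+\epsilon$. It satisfies $\|y-y_\tau\|^2\le2\epsilon/\alpha$.

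**Definition 1.** A toll $\tau\ge0$ is *enforcing* if $z(\tau)\ge0$. The least $\ell_p$ norm of an enforcing toll is $\mathrm{OPT}_p$. A *dual toll* $\tau^\star$ is a maximizer of $d$ over $\mathbb R^C_+$.

**Example 1.** A unit mass chooses between entering a district and staying out. An entering player lands in zone 1 with probability $\theta\in(0,1)$ and in zone 2 otherwise. The others land in a third state. Each of these three states has one action, and all costs are $\ell_{tsa}=y_{tsa}$. Zone 1 has capacity $\theta/4$, and zone 2 has capacity $1$.

A toll is enforcing exactly when at most a quarter of the players enter, that is, when

$$
\theta\tau_1+(1-\theta)\tau_2\ge c:=\tfrac32-\tfrac14\big(1+\theta^2+(1-\theta)^2\big).
$$

The second constraint never binds, so $\tau^\star=(c/\theta,0)$. But $(0,c/(1-\theta))$ is also enforcing. There is no least enforcing toll, and $\|\tau^\star\|/\mathrm{OPT}_2\to\infty$ as $\theta\to0$.

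A finite guarantee therefore needs a further assumption. We suppose that the operator knows a budget within which some toll is enforcing, and we take this budget as the unit of money. For $0<\mu<L$, set

$$
\kappa=\frac L\mu,\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad Q=\sqrt{K^2-1}=\frac{\kappa-1}{2\sqrt\kappa},\qquad R=4K\sqrt C .
$$

**Assumption 2.** For any two tolls in $[0,R]^C$, the differences $\Delta\tau$ of the tolls and $\Delta z$ of their slacks satisfy the sector bound

$$
(\Delta z-\mu\Delta\tau)^\top(L\Delta\tau-\Delta z)\ge0. \tag{2}
$$

For twice continuously differentiable $d$, this says that $\mu I\preceq-\nabla^2d\preceq LI$ on the box. Our lower bounds remain valid if $R$ is replaced by any larger number.

A *policy* knows $P,p_0,A,b,\alpha,\mu$ and $L$. In each round it posts any toll $\tau\in\mathbb R^C_+$ and observes all of $y_\tau$. It may be adaptive and randomized, and its computation is unrestricted.

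**Problem 1.** Given $\rho\ge1$ and a game that satisfies Assumptions 1 and 2 and $\mathrm{OPT}_p\le1$, output an enforcing toll $\hat\tau$ with $\|\hat\tau\|_p\le\rho$.

Let $N_p(\rho)$ be the least number of rounds in which some policy solves Problem 1 with probability at least $1/2$ on every such game with $C$ constraints. Rescaling the population shows that $N_p(\rho)$ depends on $\mu$ and $L$ only through $\kappa$. Every $\rho$-approximation of $\mathrm{OPT}_p$ solves Problem 1, so lower bounds on $N_p$ apply to approximation algorithms.

Our lower bounds use the same kind of costs and constraints as the Manhattan model of [14].

**Definition 2.** An *affine game* has $T=2$ and costs $\ell_{tsa}(y)=\gamma_{tsa}y_{tsa}+c_{tsa}$ with slopes $\gamma_{tsa}>0$. Each of its constraints caps the mass in one state at the final time.

## 5 Limits of Minimum Toll Algorithms

Algorithm 1 is the update of [14] with a floor $\underline\tau$, a ceiling $R$, and a small margin. For $\zeta\in(0,1]$, let

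$$
N_0(\zeta)=\big\lceil\kappa\ln(4\kappa RC/\zeta)\big\rceil .
$$

> **Algorithm 1** (Toll synthesis above a floor)
>
> **Input:** a floor $\underline\tau\in[0,1]^C$ and a tolerance $\zeta\in(0,1]$.
>
> 1. Set $\tau^0=\underline\tau$, $\nu=\mu\zeta/(2\sqrt C)$ and $\mathcal B=\{\tau\mid\underline\tau\le\tau\le R\mathbf 1\}$.
> 2. For $j=0,\dots,N_0(\zeta)-1$, observe an $\epsilon$-equilibrium $y^j$ for $\tau^j$. Let $\tau^{j+1}$ be the projection of $\tau^j+(Ay^j-b+\nu\mathbf 1)/L$ onto $\mathcal B$.
> 3. Output the last iterate $\hat\tau$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\tau^\circ\in[0,1]^C$ be enforcing.

(a) The dual toll exists, is unique, and satisfies $\|\tau^\star\|\le K\|\tau^\circ\|$.

(b) If $\epsilon\le\alpha\mu^2\zeta^2/(32C\kappa^2\|A\|^2)$, then Algorithm 1 outputs an enforcing toll with

$$
\|\hat\tau-\underline\tau\|\le K\|\tau^\circ-\underline\tau\|+\zeta .
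$$

In particular, $N_2(K+\zeta)\le N_0(\zeta)$.

The proof is in App. A.2. Our main result is that the number of rounds changes from logarithmic to exponential at exactly $K$.

**Theorem 2.** Let $\kappa>1$, $C\ge3$ and $1<\rho<K$. Put

$$
\beta=\sqrt{\frac{\rho^2-1}{K^2-1}},\qquad \delta=1-\beta^2 .
$$

Then

$$
N_2(\rho)+1\ \ge\ \tfrac14\exp\big(\delta^4(C-1)/10\big), \tag{3}
$$

$$
N_2(\rho)+1\ \ge\ \tfrac12\,(6\beta)^{-(C-2)} . \tag{4}
$$

Each bound holds on a finite family of affine games that differ only in their intercepts. The games for (3) have $O(C)$ states and at most $\lceil4/\delta^2\rceil$ actions per state. The size of the games for (4) grows with the bound.

The proof is in App. A.4.

**Remark 1.** Letting $\rho\to1$ in (4) gives $N_2(1)=\infty$ for every $\kappa>1$. Letting $\kappa\to\infty$ shows that, under Assumption 1 alone, no number of rounds depending only on $C$ and $\rho$ achieves a finite factor $\rho$. Both statements hold already for three constraints.

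Knowing the costs does not move the threshold for efficient algorithms, unless P = NP.

**Theorem 3.** Fix $\kappa>1$ and $1\le\rho<K$. Given the rational data of an affine game that satisfies Assumption 2 with $\mu=1$ and $L=\kappa$, it is NP-hard to distinguish $\mathrm{OPT}_2\le1$ from $\mathrm{OPT}_2>\rho$.

The proof is in App. A.5. With more rounds, the operator can run Algorithm 1 from many floors and keep the smallest output. The next theorem compares this strategy with all policies.

**Theorem 4.** Let $\kappa>1$ and $C\ge8$.

(a) For $2\le\rho\le K$,

$$
\frac12\Big(\frac{K}{6\rho}\Big)^{C-2}-1\ \le\ N_2(\rho)\ \le\ \Big(\frac{9K}{\rho}\Big)^{C}N_0(1/2).
$$

(b) For $1\le p\le2$ and every integer $1\le k\le C/8$,

$$
\begin{aligned}
N_p(\rho)&\le\tbinom{C+k}{k}\,N_0(C^{-1/2}) &&\text{if }\ \rho\ge2+K\,(C/k)^{1/p-1/2},\\
N_p(\rho)&\ge\tfrac12\big\lfloor \tfrac{C}{2k}\big\rfloor^{k/4}-1 &&\text{if }\ \rho<\tfrac Q4\big(\tfrac{C}{2k}\big)^{1/p-1/2}.
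\end{aligned}
$$

(c) For $2\le p\le\infty$ and $k=\lfloor(C-1)/4\rfloor$,

$$
\begin{aligned}
N_p(\rho)&\le N_0(1) &&\text{if }\ \rho\ge1+K\,C^{1/2-1/p},\\
N_p(\rho)&\ge2^{k/2-1}-1 &&\text{if }\ \rho<\tfrac Q4\,k^{1/2-1/p}.
\end{aligned}
$$

All the lower bounds hold for affine games.

The proof is in App. A.6.

**Remark 2.** For fixed $\kappa$, the best factor achievable in polynomially many rounds is $\Theta(\sqrt C)$, both for the sum of the tolls and for the largest toll. A single run of dual ascent attains this order.

The *revenue* of a toll is $\tau^\top Ay_\tau$, the total amount that the players pay.

**Corollary 1.** Let $\kappa>1$, $C\ge3$, and let $N$ and $\rho$ be finite. For every $N$-round policy there is an affine game, satisfying Assumption 2 and $\mathrm{OPT}_2\le1$, on which the policy has probability less than $1/2$ of outputting an enforcing toll with at most $\rho$ times the least enforcing revenue. The size and population of the game depend on $N$ and $\rho$.

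The proof is in App. A.7.

## 6 A Network That Hides a Small Toll

We first show that stochastic transitions let separable costs express any strictly convex quadratic potential. We then choose a potential that hides a small toll.

### 6.1 Affine games with a prescribed potential

For a finite label set $\Sigma$, an integer $k\ge1$ and $M'>0$, a *lock* is the polytope

$$
\Big\{\xi\in\mathbb R_+^{k\times\Sigma}\ \Big|\ \sum_\sigma\xi_{1\sigma}=\dots=\sum_\sigma\xi_{k\sigma}\le M'\Big\}.
$$

**Lemma 1.** Let $\mathcal X\subset\mathbb R^n$, with $n\ge C$, be a product of intervals $[\chi_j^-,\chi_j^+]$ and at most one lock. Let $\Psi$ be a quadratic with Hessian $H\succ0$. There are an affine game with $O(n)$ states and an affine bijection $\chi\mapsto y(\chi)$ from $\mathcal X$ onto $\mathcal Y$ such that

$$
F(y(\chi))=\Psi(\chi)+\text{const},\qquad b-Ay(\chi)=(\chi_1,\dots,\chi_C).
$$

Only the intercepts depend on the linear part of $\Psi$. For rational data, the game can be constructed in polynomial time.

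*Proof.* Set $\chi_j^-=0$ for the coordinates of the lock.

**States and actions.** Each coordinate $j$ has one *marked* action at time 1. For an interval, a population of mass $4n(\chi_j^+-\chi_j^-)$ waits at time 0 and then chooses between marked action $j$ and an unmarked action.

For the lock, a population of mass $4nkM'$ chooses at time 0 whether to enter. Staying out leads to a state with one unmarked action. Entering leads to a uniformly random state $u\in\{1,\dots,k\}$, whose actions are the marked actions $(u,\sigma)$.

Let $y(\chi)$ be the distribution in which marked action $j$ carries mass $4n(\chi_j-\chi_j^-)$. This is an affine bijection. Write the flows at times 0 and 1 as $Y\chi+\text{const}$.

**Transition dynamics.** Let $\gamma=1/\big(2\operatorname{tr}[H^{-1}(Y^\top Y+2I)]\big)$. Then $H-\gamma(Y^\top Y+2I)\succ0$. A rescaled $LDL^\top$ factorization writes this matrix as

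$$
\sum_{l=n+1}^{2n}2\gamma_lB_l^\top B_l,
$$

with $\gamma_l>0$ and row vectors $B_l\in[-1,1]^n$. For $l\le n$, let $B_l$ be the $l$th unit row and let $\gamma_l=\gamma$.

At time 2 there are $4n$ states $(l,\pm)$, each with one action. An unmarked action leads to each of them with probability $1/(4n)$. Marked action $j$ leads to $(l,\pm)$ with probability $(1\pm B_{lj})/(4n)$. The mass in $(l,\pm)$ is therefore $\text{const}\pm B_l\chi$.

**Costs.** Use slope $\gamma$ at times 0 and 1, and slope $\gamma_l$ in the states $(l,\pm)$. The Hessian of $F(y(\chi))$ is then $H$. Choose the intercepts of the marked actions to match the linear part of $\Psi$, and set the other intercepts to zero.

**Constraints.** For $l\le C$, the mass in $(l,-)$ is $b_l-\chi_l$ for some constant $b_l$. Cap it at $b_l$. ∎

### 6.2 The hidden key

All our hard games have $\chi=(z,\xi)\in[-M,M]^C\times\Xi$, where $z$ is the slack. Their potentials have the form

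$$
\Psi(z,\xi)=h\,e^\top z+\frac{\|z\|^2}{2\kappa}+\Big(1-\frac1\kappa\Big)\Big(\frac12\|z-G\xi\|^2+\psi(\xi)\Big). \tag{5}
$$

Here $h>0$, the vector $e\ge0$ has unit norm, $G$ is a matrix, and $\psi$ is a convex quadratic.

**Keys.** Choose $k$ disjoint blocks of $m$ coordinates outside the support of $e$. Let $\Sigma$ be a finite set of unit vectors in $\mathbb R_+^m$. Write $\sigma^{(u)}\in\mathbb R^C$ for $\sigma/\sqrt k$ placed in block $u$. A *key* is a unit vector $v=\sum_u\sigma_u^{(u)}$ with $\sigma_1,\dots,\sigma_k\in\Sigma$. For a uniformly random key and $\beta\in(0,1)$, define

$$
\pi(\beta)=\max_{\|w\|\le1}\ \Pr\big[v^\top w\ge1-\beta^2\big].
$$

**Guards.** Fix $r>0$. Let $D$ be the polyhedron of all $x\in\mathbb R^C$ such that $e^\top x\le0$ and each block of $x$ lies in $(r/\sqrt k)\operatorname{conv}(\Sigma\cup\{0\})$. Write it as

$$
D=\{x\mid g_j^\top x\le c_j\text{ for all }j\}.
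$$

Here $g_0=e$ and $c_0=0$, the other $g_j$ are supported on the blocks, and all $c_j\ge0$. Each inequality gets a *guard* variable $\xi_j\in[0,M']$, with column $g_j$ in $G$ and price $c_j$.

**Lock.** The remaining variables $\xi_{u\sigma}$ form a lock. The column of $\xi_{u\sigma}$ in $G$ is $\sigma^{(u)}+\beta e/(k\sqrt\kappa)$. The $k$ columns of a key $v$ thus sum to

$$
\bar g_v=v+\beta e/\sqrt\kappa .
$$

In the game $\Gamma_v$, each of the $k$ variables of $v$ has price $\bar c/k$. Every other lock variable has price $\Lambda$.

**Parameters.** With $c$ the vector of all prices, set

$$
\psi(\xi)=c^\top\xi+\tfrac\omega2\|\xi\|^2,\qquad \bar c=r(1-\beta^2-\omega k\kappa),
$$

$$
M=2\kappa(R\sqrt C+h+r),\qquad \Lambda=2M\sqrt C,\qquad M'=2M\sqrt{C/\omega}.
$$

By Lemma 1, the $\Gamma_v$ are affine games that differ only in their intercepts.

**Proposition 1.** Let $h\ge2r\beta Q$, and let $\omega\in(0,1]$ be sufficiently small. Each $\Gamma_v$ satisfies Assumption 2 with $\mu=1$ and $L=\kappa$. Moreover:

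(a) The toll $\tau^v=(h-2r\beta Q)e+2rv$ is enforcing in $\Gamma_v$.

(b) Run any $N$-round policy on $\Gamma_v$ for a uniformly random key $v$. The probability that its output is enforcing and satisfies $e^\top\hat\tau<h$ is at most $(N+1)\pi(\beta)$.

The proof is in App. A.3.

### 6.3 Discussion

In every $\Gamma_v$ the dual toll is $he$. A toll in the direction $v$ draws players into the lock, which relieves the states charged by $e$ and lets their toll fall. Entering the lock pays off only when the tolls line up with the key across the blocks. Otherwise nobody enters, and the equilibrium does not show which labels are cheap. The guards absorb large tolls, so the operator cannot compensate for a poor guess by charging more.

## 7 Conclusion

The dual toll of an MDP congestion game need not be its smallest enforcing toll. Under a condition number bound, however, its Euclidean approximation factor $(\kappa+1)/(2\sqrt\kappa)$ is the best possible in subexponentially many rounds. It is also the best possible in polynomial time unless P = NP. The round bounds concern tolls of the form $A^\top\tau$, and our constructions use stochastic transitions. We leave open whether deterministic routing networks have the same threshold.

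## A Appendix

### A.1 Properties of the hard games

**Lemma 2 (Equilibria).** Consider the potential (5), where $\Xi\ni0$ is a product as in Lemma 1. Suppose that $\psi\ge\psi(0)=0$ on $\Xi$, that $\frac12\|G\xi\|^2+\psi(\xi)$ has a positive definite Hessian, and that $M\ge2\kappa(R\sqrt C+h)$. Write $q=G\xi$ and $x=z-q$, and consider the conditions

$$
\tau=he+x+q/\kappa, \tag{A.1}
$$

$$
(\nabla\psi(\xi)-G^\top x)^\top(\xi'-\xi)\ge0\quad\text{for all }\xi'\in\Xi. \tag{A.2}
$$

(a) A feasible pair $(z,\xi)$ that satisfies (A.1) and (A.2) is the equilibrium for $\tau$.

(b) Every equilibrium satisfies (A.2) and $\|x\|^2+2\psi(\xi)\le M^2C$. If $z\ge0$, it also satisfies $\tau\ge he+x+q/\kappa$.

(c) For $\tau\in[0,R]^C$, the equilibrium satisfies (A.1). Assumption 2 holds with $\mu=1$ and $L=\kappa$.

*Proof.* The Hessian of $\Psi$ is positive definite, so Lemma 1 applies. The equilibrium minimizes $\Psi-\tau^\top z$, and

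$$
\nabla_z\Psi=he+x+q/\kappa,\qquad \nabla_\xi\Psi=(1-1/\kappa)(\nabla\psi-G^\top x).
$$

This gives (a), and (A.2) at every equilibrium. Comparing $(z,\xi)$ with $(z,0)$ gives $\|x\|^2+2\psi(\xi)\le\|z\|^2\le M^2C$. If $z\ge0$, each $z_i$ can be decreased within its interval, so $\nabla_z\Psi\le\tau$. This proves (b).

For (c), minimize without the bounds on $z$. Comparison with $(0,0)$ gives $\|z\|^2/(2\kappa)\le(\tau-he)^\top z$, so $\|z\|\le M$. This minimizer is thus the equilibrium, and it satisfies (A.1). Adding (A.2) for two equilibria gives $\Delta x^\top\Delta q\ge0$, since $\psi$ is convex. By (A.1),

$$
\Delta z-\Delta\tau=(1-1/\kappa)\Delta q,\qquad \kappa\Delta\tau-\Delta z=(\kappa-1)\Delta x,
$$

and (2) follows. ∎

**Lemma 3 (Keys in a cap).**

(a) $\pi(\beta')=\pi(\beta)$ for all $\beta'>\beta$ sufficiently close to $\beta$.

(b) If $\Sigma$ is the standard basis and $m\ge4/\delta^2$, where $\delta=1-\beta^2$, then $\pi(\beta)\le\exp(-k\delta^2/2)$.

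(c) If $\Sigma$ is the standard basis and $m\ge4$, then $\pi(1/4)\le m^{-k/4}$.

(d) If $k=1$ and $m\ge2$, then some $\Sigma$ has $\pi(\beta)\le(6\beta)^{m-1}$.

*Proof.* (a) Let $\mathcal S$ be a set containing more than a fraction $\pi(\beta)$ of the keys. By compactness, $\max_{\|w\|\le1}\min_{v\in\mathcal S}v^\top w<1-\beta^2$. There are finitely many such sets, so these strict inequalities survive a small increase of $\beta$.

(b) We may assume that $w\ge0$ and that $w$ is supported on the blocks, with blocks $w_u$. Then $v^\top w$ is a sum of independent terms in $[0,\|w_u\|/\sqrt k]$. Its mean is $\|w\|_1/(m\sqrt k)\le1/\sqrt m\le\delta/2$. The squared ranges sum to at most $1/k$. Hoeffding's inequality [10] bounds the probability by $\exp(-2k(\delta/2)^2)$.

(c) If $v^\top w\ge1-\beta^2$ and $\|w\|\le1$, then $\|v-w\|^2\le2\beta^2$. Two keys in the same cap therefore satisfy

$$
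\|v-v'\|^2\le8\beta^2. \tag{A.3}
$$

For $\beta=1/4$ this gives $v^\top v'\ge3/4$, so the keys agree in at least $3k/4$ blocks. A union bound over sets of blocks gives $\pi(1/4)\le2^km^{-3k/4}\le m^{-k/4}$.

(d) Take a maximal set with pairwise distances at least $3\beta$ in the nonnegative part of the unit ball of $\mathbb R^{m-1}$. Balls of radius $3\beta$ around its points cover that region, so by volume it has at least $(6\beta)^{-(m-1)}$ points. Append a nonnegative coordinate to make each point a unit vector, and call the resulting set $\Sigma$. Distances do not decrease, so by (A.3) a cap contains at most one key. ∎

### A.2 Proof of Theorem 1

Inequality (2) is equivalent to

$$
\Big\|\Delta z-\frac{L+\mu}2\Delta\tau\Big\|\le\frac{L-\mu}2\|\Delta\tau\|. \tag{A.4}
$$

Hence $\|\Delta z\|\le L\|\Delta\tau\|$ and $\|\Delta\tau-\Delta z/L\|\le(1-1/\kappa)\|\Delta\tau\|$. With exact equilibria, the update in Algorithm 1 is therefore a $(1-1/\kappa)$-contraction of $\mathcal B$. Let $\tilde\tau$ be its fixed point, and let $\tau^\dagger$ be the fixed point when $\nu$ is replaced by $0$. Then

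$$
\|\tilde\tau-\tau^\dagger\|\le\kappa\nu\sqrt C/L=\zeta/2 .
$$

Put $w=\tau^\dagger-\underline\tau\ge0$, $\Delta\tau=\tau^\circ-\tau^\dagger$ and $\Delta z=z(\tau^\circ)-z(\tau^\dagger)$. The fixed point condition gives $w^\top z(\tau^\dagger)\le0$. Since $z(\tau^\circ)\ge0$, we get $w^\top\Delta z\ge0$. With $\vartheta=(\kappa-1)/(\kappa+1)$, inequality (A.4) now yields $w^\top\Delta\tau\ge-\vartheta\|w\|\|\Delta\tau\|$. Thus

$$
\|\tau^\circ-\underline\tau\|^2\ge\|w\|^2-2\vartheta\|w\|\|\Delta\tau\|+\|\Delta\tau\|^2\ge(1-\vartheta^2)\|w\|^2=\frac{\|w\|^2}{K^2}. \tag{A.5}
$$

Every coordinate of $\tau^\dagger$ and $\tilde\tau$ is therefore at most $1+K\sqrt C+1/2<R$. The ceiling is inactive at both points.

(a) Take $\underline\tau=0$. Then $\tau^\dagger$ maximizes the concave function $d$ over $\mathcal B$, and hence over $\mathbb R_+^C$. A second maximizer would give a segment of maximizers, and thus a second fixed point in $\mathcal B$. So $\tau^\star=\tau^\dagger$ is unique, and (A.5) is the claimed bound.

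(b) The bound on $\epsilon$ gives $\|Ay^j-Ay_{\tau^j}\|\le\nu/(2\kappa)$. Summing these errors through the contraction,

$$
\|\hat\tau-\tilde\tau\|\le \exp\big(-N_0(\zeta)/\kappa\big)R\sqrt C+\frac\nu{2L}\le\frac\nu L\le\frac\zeta2 .
$$

Since the ceiling is inactive, $z(\tilde\tau)\ge\nu\mathbf 1$. Since $z$ is $L$-Lipschitz on the box, $z(\hat\tau)\ge0$. Finally, $\|\hat\tau-\tau^\dagger\|\le\zeta$, and (A.5) completes the proof. ∎

### A.3 Proof of Proposition 1

Take $\omega$ small enough that $\bar c>0$. All prices are then nonnegative, so Lemma 2 applies and gives Assumption 2.

Let $\mathbf 1_{v'}$ be the indicator vector of the lock variables of a key $v'$. The lock is the convex hull of $0$ and the points $M'\mathbf 1_{v'}$. Define

$$
\partial_{v'}=(\nabla\psi(\xi)-G^\top x)^\top\mathbf 1_{v'}=c^\top\mathbf 1_{v'}+\omega\,\xi^\top\mathbf 1_{v'}-\bar g_{v'}^\top x .
$$

In $\Gamma_v$, every key $v'\ne v$ has a variable of price $\Lambda$, and $\|\bar g_{v'}\|\le2$. Hence

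$$
\partial_{v'}\ge0\quad\text{whenever }v'\neq v\text{ and }\|x\|\le M\sqrt C. \tag{A.6}
$$

*Part (a).* Set the guards to zero, the lock variables to $\kappa r\mathbf 1_v$, and $z=(1+\kappa)rv\ge0$. This point is feasible, and

$$
q=\kappa r\bar g_v,\qquad x=r(v-\beta\sqrt\kappa\,e)\in D,\qquad \|x\|\le M .
$$

Since $x\in D$, condition (A.2) holds for the guards. Since $\bar g_v^\top x=r(1-\beta^2)$, the definition of $\bar c$ gives $\partial_v=0$. Together with (A.6), this gives (A.2) for the lock. Finally,

$$
he+x+q/\kappa=\big(h-r\beta(\sqrt\kappa-1/\sqrt\kappa)\big)e+2rv=\tau^v\ge0 .
$$

By Lemma 2(a), this point is the equilibrium for $\tau^v$, so $\tau^v$ is enforcing.

*Part (b).* The *closed response* to a toll $\tau$ is the minimizer of $\Psi-\tau^\top z$ with the lock variables fixed at zero. It does not depend on $v$. By Lemma 2(b), applied without the lock, it satisfies $\|x\|\le M\sqrt C$ and $\xi_j\le M\sqrt{C/\omega}<M'$. Condition (A.2) then gives

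$$
g_j^\top x\le c_j+\omega\xi_j,\quad\text{with equality if }\xi_j>0. \tag{A.7}
$$

We prove two claims about it.

*Claim 1. If the closed response has $z\ge0$, then $e^\top\tau\ge h$.*

Here $e^\top q=\xi_0$. If $e^\top x<0$, then (A.7) forces $\xi_0=0$, so $e^\top z=e^\top x<0$, which contradicts $z\ge0$. Thus $e^\top x\ge0$, and Lemma 2(b) gives $e^\top\tau\ge h+e^\top x+\xi_0/\kappa\ge h$.

*Claim 2. For small $\omega$ and every $\tau$, the closed response is the equilibrium of $\Gamma_v$ for all but a fraction $\pi(\beta)$ of the keys.*

The optimality conditions for $z$ and the guards already hold. By (A.6), those for the lock hold unless $\bar g_v^\top x>\bar c$.

By (A.7), $x$ violates each inequality of $D$ by at most $M\sqrt{C\omega}$. It also lies in a ball whose radius does not depend on $\omega$. By compactness, $\operatorname{dist}(x,D)\to0$ as $\omega\to0$, uniformly in $\tau$.

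Let $x'$ be the point of $D$ nearest to $x$, and let $w$ be the restriction of $x'/r$ to the blocks. Then $\|w\|\le1$ and $\bar g_v^\top x'\le r\,v^\top w$. So $\bar g_v^\top x>\bar c$ implies

$$
v^\top w>1-\beta^2-\omega k\kappa-2\operatorname{dist}(x,D)/r .
$$

The claim follows from Lemma 3(a).

Now fix the policy's random seed and answer its queries with closed responses. This produces $N$ queries and one output, none of which depends on $v$. By Claim 2, for all but a fraction $(N+1)\pi(\beta)$ of the keys, the closed response is the true equilibrium at all $N+1$ tolls. For these keys the run on $\Gamma_v$ is the same run. By Claim 1, its output either is not enforcing or has $e^\top\hat\tau\ge h$. Averaging over the seed proves (b). ∎

### A.4 Proof of Theorem 2

Let $e$ be the first coordinate vector, and take any family of keys on the other coordinates. By Lemma 3(a), choose $\beta'\in(\beta,1)$ with $\pi(\beta')=\pi(\beta)$. Apply Proposition 1 with $\beta'$ in place of $\beta$ and with

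$$
h=\sqrt{1+\beta'^2Q^2}>\rho,\qquad 2r=\beta'Q/h .
$$

Then $\tau^v=(e+\beta'Qv)/h$ has norm $1$, so $\mathrm{OPT}_2\le1$ in every $\Gamma_v$. A solution of Problem 1 has $e^\top\hat\tau\le\rho<h$. A policy that succeeds with probability $1/2$ on each game must therefore satisfy

$$
(N+1)\,\pi(\beta)\ge1/2. \tag{A.8}
$$

For (3), use Lemma 3(b) with $m=\lceil4/\delta^2\rceil\le5/\delta^2$ and $k=\lfloor(C-1)/m\rfloor$. If $k=0$, the right side of (3) is below $1$ and there is nothing to prove. Otherwise

$$
\pi(\beta)\le\exp\big(1/2-\delta^4(C-1)/10\big),
$$

and (3) follows. Here $D$ has $1+k(m+1)$ inequalities, so the game has $O(C)$ states and at most $m$ actions per state.

For (4), use Lemma 3(d) with $m=C-1$. ∎

### A.5 Proof of Theorem 3

We reduce from Label Cover. An instance consists of a bipartite graph on $U\cup U'$ without isolated vertices, in which all vertices of $U$ have the same degree, and a map $f_{uu'}:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies the edge $uu'$ if $f_{uu'}$ sends the label of $u$ to the label of $u'$. For every $\eta\in(0,1)$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish these two cases [1, 16]:

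- *Yes:* some labeling satisfies every edge.
- *No:* every labeling satisfies at most a fraction $\eta$ of the edges.

By taking $|U|$ disjoint copies, we may assume that $|U|$ is a perfect square.

*Parameters.* Decreasing $L$ only strengthens (2). We may therefore decrease $\kappa$ slightly, keeping $R$ unchanged and $\rho<K$, so that $\sqrt\kappa$ is rational. Choose a rational $h\in(\rho,K)$, then $\eta$, and then an integer $\Lambda\ge1$, such that

$$
\frac h{\sqrt{1+6\kappa\eta}}>\rho,\qquad \frac hK\Big(1+\frac1\Lambda\Big)\le1,\qquad \frac{h\sqrt{\kappa/\Lambda}}{h-\rho}\le\frac\eta{|\Sigma|+1}. \tag{A.9}
$$

*Construction.* The vector $\xi$ consists of a scalar $\theta$ and one variable for each vertex and label. Let $E\xi$ list the residuals

$$
\sum_\sigma\xi_{u\sigma}-\theta\quad(u\in U),\qquad\sum_{\sigma:f_{uu'}(\sigma)=\sigma'}\xi_{u\sigma}-\xi_{u'\sigma'}\quad(uu'\text{ an edge},\ \sigma'\in\Sigma).
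$$

Take $C=1+|U||\Sigma|$, let $e$ be the first coordinate vector, and set

$$
G\xi=\Big(\theta,\ \sqrt{\kappa/|U|}\,(\xi_{u\sigma})_{u\in U,\sigma\in\Sigma}\Big),\qquad\psi(\xi)=\frac\Lambda2\|E\xi\|^2 .
$$

Each coordinate of $\xi$ ranges over $[0,M]$, for a polynomially bounded integer $M\ge2\kappa(R\sqrt C+h)$. If $G\xi=0$ and $E\xi=0$, then $\xi=0$. Lemmas 1 and 2 thus give, in polynomial time, an affine game with potential (5) that satisfies Assumption 2.

*Yes case.* Fix a satisfying labeling. Let $v\in\mathbb R^C$ be the unit vector with entries $|U|^{-1/2}$ at the labels chosen on $U$. Put

$$
r=\frac{hQ}{2K^2},\qquad\lambda=\frac1{\Lambda|U|},\qquad\theta=r\sqrt\kappa .
$$

Set the variables of the chosen labels, on both sides, to $(1+\lambda)\theta$, and the other label variables to zero. Set $z=r(1+\kappa(1+\lambda))v\ge0$. This point is feasible because $r\le h/4$, and

$$
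q=r\sqrt\kappa\,e+\kappa r(1+\lambda)v,\qquad x=r(v-\sqrt\kappa\,e).
$$

The edge residuals vanish and the vertex residuals equal $\lambda\theta$. So $\nabla\psi$ equals $-r\sqrt\kappa$ at $\theta$, equals $r\sqrt\kappa/|U|$ at every variable of $U$, and vanishes at the variables of $U'$. The vector $G^\top x$ has the same entries, except that it vanishes at the unchosen labels of $U$. Those variables are zero, so (A.2) holds. By Lemma 2(a), the toll

$$
he+x+\frac q\kappa=(h-2rQ)e+r(2+\lambda)v=\frac h{K^2}\Big(e+Q\big(1+\tfrac\lambda2\big)v\Big)
$$

is enforcing. Its norm is at most $(h/K)(1+1/\Lambda)\le1$.

*No case.* Suppose $\tau$ is enforcing and $\|\tau\|\le\rho$. By Lemma 2(c), $\tau-he=z-(1-1/\kappa)q$. The first coordinate gives $\theta\ge h-\rho>0$. Taking $\xi'=0$ in (A.2) gives $x^\top q\ge\Lambda\|E\xi\|^2$, so

$$
(\tau-he)^\top q\ge\|q\|^2/\kappa+\Lambda\|E\xi\|^2. \tag{A.10}
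$$

The left side is at most $2h\|q\|$, so $\Lambda\|E\xi\|^2\le\kappa h^2$. By (A.9), every residual of $\bar\xi=\xi/\theta$ is at most $\eta/(|\Sigma|+1)$ in absolute value. In particular, the variables of $\bar\xi$ at any vertex sum to at most $2$.

Give each $u\in U$ a label $\sigma_u$ that maximizes $\bar\xi_{u\sigma}$. Give each $u'\in U'$ a random label that equals $\sigma'$ with probability at least $\bar\xi_{u'\sigma'}/2$. Each edge at $u$ is then satisfied with probability at least $(\bar\xi_{u\sigma_u}-\eta)/2$. Since the vertices of $U$ have equal degree, the average of $\bar\xi_{u\sigma_u}$ over $U$ is at most $3\eta$. The average of $\sum_\sigma\bar\xi_{u\sigma}^2$ is therefore at most $6\eta$, and

$$
\|q\|^2\le\theta^2(1+6\kappa\eta).
$$

But (A.10) gives $\tau^\top q\ge h\theta$. Hence $\|\tau\|\ge h/\sqrt{1+6\kappa\eta}>\rho$, a contradiction. ∎

### A.6 Proof of Theorem 4

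Let $\tau^\circ$ be enforcing with $\|\tau^\circ\|_p\le1$. By Theorem 1(b), every run of Algorithm 1 outputs an enforcing toll. For each upper bound, we run it from a set of floors and keep the smallest output.

*Upper bound in (a).* The nonnegative part of the unit ball has a $\rho/(4K)$-net of at most $(1+8K/\rho)^C\le(9K/\rho)^C$ points. With $\zeta=1/2$, the floor nearest to $\tau^\circ$ gives $\|\hat\tau\|\le1+\rho/4+1/2\le\rho$.

*Upper bound in (b).* Round each coordinate of $\tau^\circ$ down to a multiple of $k^{-1/p}$, and call the result $\underline\tau$. The vector $k^{1/p}\underline\tau$ has nonnegative integer entries whose $p$th powers sum to at most $k$. So there are at most $\binom{C+k}k$ possible floors. Also,

$$
\|\tau^\circ-\underline\tau\|^2\le k^{-(2-p)/p}\|\tau^\circ\|_p^p\le k^{1-2/p}.
$$

With $\zeta=C^{-1/2}$, this floor gives

$$
\|\hat\tau\|_p\le1+C^{1/p-1/2}\big(Kk^{1/2-1/p}+\zeta\big)\le2+K(C/k)^{1/p-1/2}.
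$$

*Upper bound in (c).* The floor $0$ and $\zeta=1$ give $\|\hat\tau\|_p\le\|\hat\tau\|\le KC^{1/2-1/p}+1$.

*Lower bound in (a).* The bound is trivial for $\rho=K$. For $\rho<K$ it follows from (4), because $\beta\le\rho/K$.

*Lower bounds in (b) and (c).* Let $\Sigma$ be the standard basis of $\mathbb R^m$, with $m\ge4$. Let $e$ have $i$ equal nonzero entries, where $i+km\le C$. Apply Proposition 1 with

$$
\beta=1/4,\qquad 2r=k^{1/2-1/p},\qquad h=2r\beta Q .
$$

Then $\tau^v=2rv$ has $\ell_p$ norm $1$. Hölder's inequality gives $e^\top\hat\tau\le i^{1/2-1/p}\|\hat\tau\|_p$. So every solution of Problem 1 has $e^\top\hat\tau<h$ when $\rho<\frac Q4(i/k)^{1/p-1/2}$. In that case (A.8) holds, and Lemma 3(c) gives $N+1\ge\frac12m^{k/4}$.

For (b), take $m=\lfloor C/(2k)\rfloor$ and $i=C-km\ge C/2$. For (c), take $m=4$ and $i=1$. ∎

### A.7 Proof of Corollary 1

Let $e$ be the first coordinate vector. By Lemma 3(d) with $m=C-1$, choose $\beta$ and $\Sigma$ such that $(N+1)\pi(\beta)<1/2$. Apply Proposition 1 with $2r=1$ and $h=\beta Q$, so that $\tau^v=v$.

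Add a mass $W$ of players who have no choices and end in the first constrained state. Raise that state's capacity by $W$, and lower its intercept by $W$ times its slope. The slacks and the behavior of the other players are unchanged.

The toll $v$ does not charge that state, so its revenue does not depend on $W$. Every toll with $\tau_1\ge h$ has revenue at least $hW$. For large $W$, this exceeds $\rho$ times the revenue of $v$ in every $\Gamma_v$. Proposition 1(b) now gives the claim. ∎
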